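# A Least-Squares Proof of the Zero-Duality-Gap Conditions for Optimal Power Flow With Bounded Voltages

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lavaei and Low proved that the optimal power flow (OPF) problem has zero duality gap exactly when its semidefinite relaxation has a rank-one solution. They also proved that this happens whenever an optimal dual matrix has a two-dimensional null space. This paper gives a short, self-contained proof of both statements for feasible problems in which the zero voltage vector is infeasible and the upper voltage limits are finite. The proof minimizes a sum of squared violations and uses the residuals as dual multipliers. No duality theorem, separating hyperplane theorem, or strictly feasible point is invoked. Quadratic costs and all the original line constraints are included. The finiteness of the voltage limits can be weakened to a boundedness condition, and a two-bus example shows that both statements can fail without it.**

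***Index Terms*—Duality gap, least squares, optimal power flow, semidefinite relaxation.**

## I. Introduction

THE optimal power flow (OPF) problem asks for the bus voltages that serve given loads at the least generation cost within the operating limits of a network. Power is quadratic in voltage, so the problem is nonconvex. Bai *et al.* [2] proposed a semidefinite programming (SDP) relaxation, and Lavaei and Low [1] studied when the dual of that relaxation has the same optimal value as OPF. Their main result, [1, Theorem 2], gives one condition that is necessary and sufficient and a second that is sufficient.

The proof in [1] has two stages. The first establishes strong duality for the relaxation. It converts the problem to matrix inequalities by Schur complements, identifies the relaxation and the dual OPF problem as a primal-dual SDP pair, constructs a strictly feasible dual point, and quotes the SDP duality theorem. The second stage obtains a rank-one solution from complementary slackness.

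Later work has streamlined both stages. With Hermitian matrices, the second stage becomes a rank count [3], [4]. For linear costs, [5] gives a short construction of the strictly feasible point. Together these give the simplest earlier proof known to us, and it still rests on the SDP duality theorem. So does the treatment of ball constraints in [6]. Strong duality without strict feasibility has also been derived from general theories of semi-infinite linear programs [7] and of level-set methods [8].

In this paper, the first stage is replaced by a single minimization. We choose a target cost below the optimal value of the relaxation and minimize the sum of the squared violations of this target and of the constraints. The constraint violations at the minimizer, divided by the cost overrun, give a dual feasible point whose value exceeds the target. Besides linear algebra, only three facts are used:

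- A continuous function attains its minimum on a nonempty compact set.
- The derivative at a minimizer is nonnegative in every feasible direction.
- A differentiable convex function lies above its tangents.

The devices involved are classical. The least-squares function is of the kind used by Morrison [9] as a numerical method. Obtaining multipliers from residuals goes back at least to McShane's proof of the multiplier rule [10], and it also underlies Dax's proof of Farkas' lemma [11]. Our second stage is the argument of [1], shortened by complex scalars as in [3], [4]. The contribution is the resulting elementary proof of the whole theorem. The applications to particular networks in [1, Section IV] are not revisited.

Section II formulates the problem, and Section III states the results. Section IV shows by example why boundedness is needed, and Section V concludes. The Appendix contains the proofs.

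*Notations:*

- $\mathrm{i}$, $*$, $T$, $\mathrm{Tr}$: Imaginary unit, complex conjugate, transpose, and trace.
- $W\succeq0$: The real symmetric matrix $W$ is positive semidefinite, or equivalently a finite sum of matrices $\mathbf X\mathbf X^T$.
- $\zeta\mathbf X$: For $\zeta\in\mathbf C$ and $\mathbf X=[\mathrm{Re}\{\mathbf V\}^T\ \ \mathrm{Im}\{\mathbf V\}^T]^T$, the real vector formed in the same way from $\zeta\mathbf V$.
- Tangent of $F$ at $W_0$: The affine function with the same value and gradient as $F$ at $W_0$.

## II. OPF Problem: Formulation and Assumptions

We use the model of [1]. The network has buses $\mathcal N=\{1,\dots,n\}$, generator buses $\mathcal G$, lines $\mathcal L$, and admittance matrix $Y$. The load at bus $k$ is $P_{D_k}+Q_{D_k}\mathrm i$. Line $(l,m)$ has series admittance $y_{lm}$ and shunt admittance $\bar y_{lm}$ at bus $l$.

Identify the voltage vector $\mathbf V\in\mathbf C^n$ with $\mathbf X\in\mathbf R^{2n}$ as above. The following identities define real symmetric matrices, which we call the *network matrices*:

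$$
\begin{aligned}
V_k(Y\mathbf V)_k^*&=\mathbf X^T\mathbf Y_k\mathbf X+\mathrm i\,\mathbf X^T\bar{\mathbf Y}_k\mathbf X\\
V_l\big(\bar y_{lm}V_l+y_{lm}(V_l-V_m)\big)^*&=\mathbf X^T\mathbf Y_{lm}\mathbf X+\mathrm i\,\mathbf X^T\bar{\mathbf Y}_{lm}\mathbf X\\
|V_k|^2&=\mathbf X^TM_k\mathbf X\\
|V_l-V_m|^2&=\mathbf X^TM_{lm}\mathbf X.
\end{aligned}
$$

The left sides show that $\sum_kM_k=I$ and that every network matrix $B$ satisfies

$$(\zeta\mathbf X)^TB(\zeta\mathbf X)=|\zeta|^2\,\mathbf X^TB\mathbf X,\qquad\forall\zeta\in\mathbf C.\tag{1}$$

For a symmetric matrix $W\in\mathbf R^{2n\times2n}$, put

$$
\begin{aligned}
P_k(W)&:=\mathrm{Tr}\{\mathbf Y_kW\}+P_{D_k},&P_{lm}(W)&:=\mathrm{Tr}\{\mathbf Y_{lm}W\},\\
Q_k(W)&:=\mathrm{Tr}\{\bar{\mathbf Y}_kW\}+Q_{D_k},&Q_{lm}(W)&:=\mathrm{Tr}\{\bar{\mathbf Y}_{lm}W\}.
\end{aligned}
$$

When $W=\mathbf X\mathbf X^T$, these are the generated powers and the line flows. The cost is

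$$f(W):=\sum_{k\in\mathcal G}\big(c_{k2}P_k(W)^2+c_{k1}P_k(W)+c_{k0}\big)\tag{2}$$

with $c_{k2}\ge0$. The constraints, for $k\in\mathcal N$ and $(l,m)\in\mathcal L$, are

$$P_k^{\min}\le P_k(W)\le P_k^{\max}\tag{3a}$$
$$Q_k^{\min}\le Q_k(W)\le Q_k^{\max}\tag{3b}$$
$$(V_k^{\min})^2\le\mathrm{Tr}\{M_kW\}\le(V_k^{\max})^2\tag{3c}$$
$$P_{lm}(W)^2+Q_{lm}(W)^2\le(S_{lm}^{\max})^2\tag{3d}$$
$$P_{lm}(W)\le P_{lm}^{\max}\tag{3e}$$
$$\mathrm{Tr}\{M_{lm}W\}\le(\Delta V_{lm}^{\max})^2.\tag{3f}$$

The limits in (3a) and (3b) are zero for $k\notin\mathcal G$. An inequality with an infinite limit is omitted, along with its multiplier below. Write the remaining inequalities as $g_j(W)\le0$ for $j=1,\dots,J$, where $g_j$ is the left side minus the right side. The functions $f$ and $g_j$ are convex polynomials, and $g_j$ is affine unless it comes from (3d).

**OPF:** Minimize $f(\mathbf X\mathbf X^T)$ over $\mathbf X\in\mathbf R^{2n}$ subject to $g_j(\mathbf X\mathbf X^T)\le0$ for $j=1,\dots,J$.

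Two assumptions are made:

**A1)** OPF is feasible, and $\mathbf X=0$ is not a feasible point.

**A2)** For every real $c$, the following set is bounded:

$$\mathcal K_c:=\{W\succeq0:\ f(W)\le c,\ \ g_j(W)\le c\ \text{ for }j=1,\dots,J\}.\tag{4}$$

Assumption A1 is the standing assumption of [1]. Assumption A2 holds whenever every $V_k^{\max}$ is finite, because then $\mathrm{Tr}\{W\}\le\sum_k\big((V_k^{\max})^2+c\big)$ on $\mathcal K_c$. The proof in [1] also uses this finiteness, since its strictly feasible point puts a positive multiplier on every upper voltage limit.

## III. Least-Squares Approach to Zero Duality Gap

The relaxation replaces $\mathbf X\mathbf X^T$ by an arbitrary positive semidefinite matrix.

**Relaxed OPF:** Minimize $f(W)$ over $W\succeq0$ subject to $g_j(W)\le0$ for $j=1,\dots,J$.

The dual problem has a multiplier $x_j$ for each inequality other than (3d). For each generator and each constraint (3d), respectively, it has a matrix

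$$R_k=\begin{bmatrix}1&r_{k,1}\\r_{k,1}&r_{k,2}\end{bmatrix},\qquad
R_{lm}=\begin{bmatrix}r_{lm,1}&r_{lm,2}&r_{lm,3}\\r_{lm,2}&r_{lm,4}&r_{lm,5}\\r_{lm,3}&r_{lm,5}&r_{lm,6}\end{bmatrix}.$$

Call $(x,r)$ *admissible* if $x\ge0$ and all these matrices are positive semidefinite. Define

$$
\begin{aligned}
L(W;x,r):={}&\sum_jx_jg_j(W)+\sum_{k\in\mathcal G}\Big(\big(2r_{k,1}\sqrt{c_{k2}}+c_{k1}\big)P_k(W)-r_{k,2}+c_{k0}\Big)\\
&+\sum_{(l,m)}\Big(2r_{lm,2}P_{lm}(W)-r_{lm,4}+2r_{lm,3}Q_{lm}(W)-r_{lm,6}-r_{lm,1}(S_{lm}^{\max})^2\Big).
\end{aligned}
$$

This function is affine in $W$, so it has the form

$$L(W;x,r)=h(x,r)+\mathrm{Tr}\{A(x,r)W\}\tag{5}$$

where $A(x,r)$ is a linear combination of network matrices. Collecting terms gives exactly the functions $h$ and $A$ of [1].

**Dual OPF:** Maximize $h(x,r)$ over admissible $(x,r)$ subject to $A(x,r)\succeq0$.

The three problems are Optimizations 1, 3, and 4 of [1]. There, the first two are written with auxiliary cost variables and matrix inequalities, which changes neither the optimal values nor the optimal $\mathbf X$ and $W$. Denote the three optimal values by $p$, $s$, and $d$, respectively. The *duality gap* is $p-d$.

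Under A1 and A2, the values $p$ and $s$ are attained. Indeed, for large $c$, the feasible points of cost at most $c$ form a nonempty compact set in each of the two problems.

The next lemma translates between the matrix multipliers and ordinary scalar ones.

*Lemma 1:* The function $L$ has two properties.

1) For every admissible $(x,r)$, there are $u_1,\dots,u_J\ge0$ such that $L(\cdot\,;x,r)\le f+\sum_ju_jg_j$.

2) For all $u_1,\dots,u_J\ge0$, every tangent of $f+\sum_ju_jg_j$ equals $L(\cdot\,;x,r)$ for some admissible $(x,r)$.

*Proof:* Given in the Appendix. □

If $W$ is feasible for Relaxed OPF and $(x,r)$ is feasible for Dual OPF, Part 1) gives

$$f(W)\ge h(x,r)+\mathrm{Tr}\{A(x,r)W\}\ge h(x,r).\tag{6}$$

Hence $d\le s\le p$. The least-squares argument shows that the first inequality is tight.

*Theorem 1:* Under A1 and A2, $d=s$.

*Proof:* Given in the Appendix. □

The main theorem of [1] and its recovery rule [1, Corollary 1] follow.

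*Theorem 2 (Lavaei and Low):* Assume A1 and A2, the latter being automatic when all upper voltage limits are finite.

1) The equality $p=d$ holds if and only if Relaxed OPF has a solution of rank one.

2) If Dual OPF has a solution $(x^{\mathrm{opt}},r^{\mathrm{opt}})$ for which zero is an eigenvalue of $A(x^{\mathrm{opt}},r^{\mathrm{opt}})$ of multiplicity 2, then $p=d$.

*Proof:* Given in the Appendix. □

*Corollary 1:* Under the hypotheses of Part 2) of Theorem 2, let $W$ be any solution of Relaxed OPF.

- For every unit null vector $E$ of $A(x^{\mathrm{opt}},r^{\mathrm{opt}})$, the vector $\sqrt{\mathrm{Tr}\{W\}}\,E$ is a global optimum of OPF, and $\mathrm{Tr}\{W\}EE^T$ is a rank-one solution of Relaxed OPF.
- The rank of $W$ is at most 2, and any unit eigenvector of $W$ with a nonzero eigenvalue can serve as $E$.

*Proof:* Given in the Appendix. □

*Remark 1:* Part 1) of Theorem 2 asserts in particular that $d=s$ whenever the relaxation has a rank-one solution. Every proof must therefore either establish or quote a strong duality statement. The Hermitian proof described in Section I is also short, but only once the SDP duality theorem is granted. Here, that theorem, the strictly feasible point, and the primal-dual SDP reformulation are all replaced by Lemma 1 and the proof of Theorem 1.

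*Remark 2:* Assumption A2 covers every instance that has a strictly feasible dual point. If $(x,r)$ is admissible, Part 1) of Lemma 1 gives $h(x,r)+\mathrm{Tr}\{A(x,r)W\}\le c\,(1+\sum_ju_j)$ on $\mathcal K_c$. When $A(x,r)$ is positive definite, this bounds $\mathrm{Tr}\{W\}$.

## IV. Power System Example

The formulation in [1] allows limits to be infinite. This example shows that A2 cannot then be dropped from either part of Theorem 2.

Take two generator buses joined by a line with $y_{12}=1$ and no shunts. The only load is $P_{D_2}=1$, the cost is $f=P_2$, and the only constraints are

$$P_2\ge0,\qquad|V_1|\ge1,\qquad|V_2|\ge1,\qquad|V_1-V_2|^2\le0.$$

Every feasible $W$ is a sum of matrices $\mathbf X\mathbf X^T$ with $V_1=V_2$, so no power flows and $P_2(W)=1$. Thus A1 holds, $p=s=1$, and $\mathbf V=(1,1)$ gives a rank-one solution.

For $\tau\ge1$, the vector $\mathbf V=(\tau+1/\tau,\ \tau)$ has cost zero and violates only the last constraint, by $1/\tau^2$. Apply Part 1) of Lemma 1 at this point and let $\tau\to\infty$. It follows that $h(x,r)\le0$ at every dual feasible point.

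Now put the multiplier 1 on the first and last constraints, and set the other entries of $(x,r)$ to zero. This gives $h=0$ and $A=M_{12}\succeq0$, so the point is dual optimal. The null space of $M_{12}$ has dimension 2. Both conditions of Theorem 2 are therefore met, yet $p-d=1$.

## V. Conclusion

Both zero-duality-gap conditions of Lavaei and Low, together with their rule for recovering an optimal voltage, have been proved from first principles under A1 and A2. This includes the case of finite voltage limits treated in [1]. The dual points that the proof needs are read from the residuals of a least-squares problem, so no general duality theory is required.

## Appendix: Proofs

*Proof of Lemma 1:* If $\begin{bmatrix}a&b\\b&c\end{bmatrix}\succeq0$, evaluating its quadratic form at $(z,-1)$ gives $2bz-c\le az^2$. Apply this to $R_k$ with $z=\sqrt{c_{k2}}P_k(W)$. Apply it also to the principal submatrices of $R_{lm}$ on the indices $\{1,2\}$ and $\{1,3\}$, with $z=P_{lm}(W)$ and $z=Q_{lm}(W)$, respectively. Summing proves Part 1), with $u_j=r_{lm,1}$ for (3d) and $u_j=x_j$ otherwise.

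For Part 2), the tangent of $z^2$ at $z_0$ is $2z_0z-z_0^2$. The tangent of $f+\sum_ju_jg_j$ at $W_0$ is therefore $L(\cdot\,;x,r)$ with $x_j=u_j$ and

$$
\begin{aligned}
R_k&=vv^T,&v&=[\,1\ \ \sqrt{c_{k2}}P_k(W_0)\,]^T,\\
R_{lm}&=u_jww^T,&w&=[\,1\ \ P_{lm}(W_0)\ \ Q_{lm}(W_0)\,]^T,
\end{aligned}
$$

where $j$ in the last line indexes the constraint (3d) of line $(l,m)$. This choice is admissible. ■

*Proof of Theorem 1:* Since $d\le s$, it suffices to show that $d>t$ for every $t<s$. Fix such a $t$, put $g_0:=f-t$, and define

$$\Phi(W):=\sum_{j=0}^J\max\{g_j(W),0\}^2.$$

This function is continuously differentiable. Each of its sublevel sets in the cone $W\succeq0$ is closed and lies in some $\mathcal K_c$, so $\Phi$ has a minimizer $W_0$ over the cone. The residuals $u_j:=\max\{g_j(W_0),0\}$ are not all zero, because no feasible matrix has cost at most $t$.

Let $F:=\sum_{j=0}^Ju_jg_j$, and let $\ell$ be its tangent at $W_0$. Then

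$$F(W_0)=\sum_{j=0}^Ju_j^2>0,\qquad\nabla F(W_0)=\tfrac12\nabla\Phi(W_0).$$

For $W\succeq0$, the segment from $W_0$ to $W$ lies in the cone, so the derivative of $\Phi$ at $W_0$ in the direction $W-W_0$ is nonnegative. Together with the convexity of $F$, this gives

$$F(W)\ge\ell(W)\ge F(W_0)>0,\qquad\forall\,W\succeq0.\tag{7}$$

At a feasible $W$ we have $F(W)\le u_0g_0(W)$, so (7) forces $u_0>0$.

The function $t+\ell/u_0$ is the tangent of $f+\sum_{j\ge1}(u_j/u_0)g_j$ at $W_0$. By Part 2) of Lemma 1 and (7), some admissible $(x,r)$ satisfies

$$h(x,r)+\mathrm{Tr}\{A(x,r)W\}=t+\ell(W)/u_0>t,\qquad\forall\,W\succeq0.$$

Taking $W=\tau\mathbf X\mathbf X^T$ with $\tau\to\infty$ shows that $A(x,r)\succeq0$. Taking $W=0$ shows that $h(x,r)>t$. Hence $d>t$. ■

*Proof of Part 1) of Theorem 2:* By Theorem 1, $p=d$ is equivalent to $p=s$. If $p=s$, take a solution $\mathbf X$ of OPF. It is nonzero by A1, so $\mathbf X\mathbf X^T$ is a rank-one solution of Relaxed OPF. Conversely, a rank-one solution has the form $\mathbf X\mathbf X^T$, and then $\mathbf X$ is feasible for OPF with cost $s$. ■

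*Proof of Part 2) of Theorem 2 and Corollary 1:* Write $A:=A(x^{\mathrm{opt}},r^{\mathrm{opt}})$, and let $E$ be any unit null vector of $A$. Since $A\succeq0$, its null space is the zero set of $\mathbf X^TA\mathbf X$. By (1), this set contains the real plane $\{\zeta E:\zeta\in\mathbf C\}$. Having dimension 2, it equals that plane.

Let $W=\sum_\nu\mathbf X_\nu\mathbf X_\nu^T$ be any solution of Relaxed OPF. Theorem 1 and (6) give

$$d=f(W)\ge d+\sum_\nu\mathbf X_\nu^TA\mathbf X_\nu.$$

Thus every $\mathbf X_\nu$ is a null vector, say $\mathbf X_\nu=\zeta_\nu E$. Put $\rho:=\sum_\nu|\zeta_\nu|^2=\mathrm{Tr}\{W\}$. By (1),

$$\mathrm{Tr}\{BW\}=\rho\,E^TBE$$

for every network matrix $B$. The matrices $W$ and $\rho EE^T$ therefore have the same cost and the same constraint values. So $\sqrt\rho\,E$ is feasible for OPF with cost $d$, which proves that it is optimal and that $p=d$. By A1, $\rho>0$, so the solution $\rho EE^T$ has rank one.

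Finally, the range of $W$ is spanned by the vectors $\mathbf X_\nu$ and hence lies in the null space of $A$. This gives the second assertion of Corollary 1. ■
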